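# The Cost of a Cold Start in Distributed MPC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability guarantees for decentralized real-time iterations presume that the optimizer starts near the solution of a centralized optimal control problem. This article determines how much of the centralized region of attraction can be retained without such an initialization. Consider constrained linear networks with sampling interval $\delta$, with $l$ neighbor-to-neighbor communication rounds per sample, and with a planar coupling graph of diameter $D\ge 4l$. In the worst case, the best possible controller stabilizes the maximal control invariant set scaled by $1-\varepsilon$, where $\varepsilon$ has the exact order $\min\{1/l,(\delta/l)^{2/3},\sqrt D\,\delta/l\}$. A large network with fast sampling thus needs $\Theta(\varepsilon^{-3/2})$ rounds per second, regardless of its size. On general graphs, this rate grows by a factor logarithmic in the number of subsystems, and the factor is sharp. For nonlinear networks, the required margin has order $\min\{1,D\delta/l\}$, so no size-independent budget exists.

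## I. Introduction

In cooperative Distributed Model Predictive Control (DMPC), the subsystems of a network jointly solve one Optimal Control Problem (OCP). Cooperation enlarges the region of attraction, because a subsystem with saturated actuators can be assisted by others. Assistance must be negotiated, however, and only a few messages fit into one sampling interval.

Stomberg, Engelmann, Diehl, and Faulwasser [1] address this restriction with Real-Time Iterations (RTIs) based on decentralized Sequential Quadratic Programming (dSQP). Their controller has no coordinator and uses a fixed number of communication rounds per sample. Building on [2], they prove stability on a level set of the centralized value function if sampling is sufficiently fast and *if the first optimizer iterate is close to the centralized solution*. In their simulations, a centralized solver supplies the initialization. A network without a coordinator has no such iterate when it is switched on, or when a large disturbance hits it at rest. This raises a question: *how much of the centralized region of attraction can be retained from a cold start, and how does the answer depend on the sampling interval and on the number of rounds?*

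Existing results approach this question from two sides. In control, [3], [4] give sufficient conditions for the stability of particular suboptimal DMPC algorithms, and [5] gives conditions under which locality constraints preserve the performance of an exactly solved OCP. For unconstrained linear-quadratic control on graphs of polynomial growth, a communication radius of order $\log(1/\varepsilon)$ yields a performance loss $\varepsilon$ [6], [7].

In distributed computing, local algorithms for static linear programs are analyzed in [8], [9]. On grids, radius $r$ yields an error of order $1/r$ [9]. Static results do not settle our question, because the plant moves and inputs must be applied while information is still in transit. Idling first and then invoking a static result leads to a budget of order $\varepsilon^{-2}$ rounds per second.

This article makes three contributions. First, we construct a scheme for linear networks which acts while it waits and needs only $O(\varepsilon^{-3/2})$ rounds per second on chains, grids, and planar graphs. Second, we prove matching lower bounds for all controllers, even those with unlimited message size, computing power, and model knowledge. The exponent has a simple interpretation: with margin $\varepsilon$, a constraint can be felt $1/\varepsilon$ hops away, while a decision can be postponed only for a time $\sqrt\varepsilon$. Third, we identify three obstacles to size-independent budgets: the graph, purely local model knowledge as in dSQP, and nonlinear dynamics.

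We borrow the averaging of local solutions and the use of high-girth graphs from [8], [9], a linear programming duality from [10], and tube feedback from [11]. The regime $\varepsilon\asymp1/l$ is the dynamic counterpart of the static results. To our knowledge, the trade-off between $\delta$ and $l$, the start-up phase of our scheme, and the deadline construction behind the lower bounds are new.

Section II defines the loss caused by a cold start, and Section III collects facts on graph decompositions. Sections IV and V derive upper and lower bounds. Section VI combines them and treats the three obstacles.

*Notation:* The symbol $\|\cdot\|$ denotes the maximum norm and its induced matrix norm, and $\mathcal B(x,r)$ is the closed ball in this norm. We write $\mathbb I_{[0,N]}\doteq\{0,\dots,N\}$ and $\eta(U)\doteq\sum_{i\in U}\eta_i$. The positive constants $c$ and $C$ may change between occurrences and depend only on $L$ from Assumption 1.

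## II. Problem Statement

Let $\mathcal G=(\mathcal S,\mathcal E)$ be a connected undirected graph on $S\ge2$ subsystems, with neighbor sets $\mathcal N_i$, distance $d(i,j)$, and diameter $D$. For a sampling interval $\delta\in(0,1]$, the dynamics are

$$x_i(t+1)=x_i(t)+\delta\Big(\sum_{j\in\mathcal N_i\cup\{i\}}A_{ij}x_j(t)+B_iu_i(t)\Big).\tag{1}$$

The constraints are $x_i\in\mathbb X_i$, $u_i\in\mathbb U_i$, and $(x_i,x_j)\in\mathbb X_{ij}$ for $j\in\mathcal N_i$. In centralized form, we write $x^+=x+\delta F(x,u)$ with $F(x,u)\doteq Ax+Bu$ and $(x,u)\in\mathbb X\times\mathbb U$. This is the linear case of the network in [1]. The matrices may depend on $\delta$, so (1) covers discretizations which freeze the neighboring states over one step.

Fix a constant $L\ge25$.

**Assumption 1 (Uniformly bounded data).** The sets $\mathbb X_i$, $\mathbb U_i$, and $\mathbb X_{ij}$ are closed and convex, contain $\mathcal B(0,1/L)$, and are contained in $\mathcal B(0,L)$. There is a block diagonal $K$ such that $\|A\|,\|B\|,\|K\|\le L$ and

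$$\|(I+\delta(A+BK))^t\|\le L(1-\delta/L)^t\quad\forall t\in\mathbb N_0.\qquad\square$$

A decentralized gain also underlies the terminal cost design in [1]. It makes stabilization near the origin trivial, so any need for communication stems from the constraints.

Let $\mathbb X_\infty$ be the set of states from which the constraints can be satisfied forever. No constraint-admissible controller has a larger region of attraction, and centralized MPC with a sufficiently long horizon covers any compact subset of its interior [12]. The set $\mathbb X_\infty$ is convex and compact, and $u=Kx$ shows that it contains $\mathcal B(0,L^{-3})$. Its gauge $\psi(x)\doteq\min\{\lambda\ge0\mid x\in\lambda\mathbb X_\infty\}$ is therefore sublinear and satisfies

$$\|x\|/L\le\psi(x)\le L^3\|x\|.\tag{2}$$

**Definition 1 ($l$-round scheme).** For $l\in\mathbb N$, an $l$-round scheme is any collection of maps which determine $u_i(t)\in\mathbb U_i$ from the measurements $x_j(t')$ with $0\le t'\le t$ and $d(i,j)\le(t-t'+1)l$. The maps may depend on the entire network model. $\square$

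In closed loop, induction over $t$ shows that $x_i(t)$ depends only on initial states within distance $tl$, and that

$$u_i(t)\ \text{depends only on}\ \{x_j(0)\mid d(i,j)\le(t+1)l\}.\tag{3}$$

**Definition 2 (Cold-start loss).** The loss of a network is the infimum of all $\varepsilon\in[0,1]$ for which some $l$-round scheme steers every $x(0)\in(1-\varepsilon)\mathbb X_\infty$ asymptotically to the origin without violating a constraint. The supremum of this loss over all networks on $\mathcal G$ which satisfy Assumption 1 is denoted by $\varepsilon^\star=\varepsilon^\star(\mathcal G,\delta,l)$. $\square$

**Remark 1 (Relation to [1]).** With $k_{\max}$ outer and $l_{\max}$ inner iterations, dSQP communicates $l=2k_{\max}l_{\max}$ times per sample. It is an $l$-round scheme if each subsystem initializes its variables without knowing the other states. To obtain maps which are defined everywhere, we let a subsystem apply the input zero if its computation fails. $\square$

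## III. Graph Decompositions

An *$r$-cluster* is a set $U\subseteq\mathcal S$ with $d(i,j)\le r$ for all $i,j\in U$. Let $\partial U$ be the set of edges with exactly one endpoint in $U$.

**Definition 3 (Decomposition profile).** For $r\ge0$, let $\alpha(r)$ be the smallest $\alpha$ for which there are weights $\omega_U\ge0$ on the $r$-clusters with

$$\sum_{U\ni i}\omega_U=1\quad\forall i\in\mathcal S,\qquad\sum_{U:\,e\in\partial U}\omega_U\le\alpha\quad\forall e\in\mathcal E.\qquad\square\tag{4}$$

The profile is nonincreasing, $\alpha(0)=2$, and $\alpha(D)=0$. A random partition into $r$-clusters which cuts each edge with probability at most $P$ shows that $\alpha(r)\le2P$. In this way one obtains

$$\alpha(r)\le\Lambda/r\quad\forall r>0\tag{5}$$

in the following cases:

- Randomly shifted periodic cuts give $\Lambda=2$ for chains, $\Lambda=4$ for trees, and $\Lambda=2n$ for $n$-dimensional grids.
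- For graphs excluding a fixed minor, such as planar graphs, there are partitions with $P=O(1/r)$, so $\Lambda$ depends only on the minor [13], [14].
- For every graph, there are partitions with $P=O(\log S/r)$, so $\Lambda=O(\log S)$ [15].

Orient the edges arbitrarily. Given capacities $\kappa_e\ge0$, define $\kappa_i\doteq\kappa(\partial\{i\})$ and

$$[\operatorname{div}\varphi]_i\doteq\sum_{e=(i,j)}\kappa_e\varphi_e-\sum_{e=(j,i)}\kappa_e\varphi_e.$$

The next lemma is a version of the duality in [10]. We include its short proof.

**Lemma 1 (Locally satisfiable demands).** For every $R\ge0$, there are capacities with $\kappa(\mathcal E)=1$ and numbers $|\eta_i|\le\kappa_i$ with $\eta(\mathcal S)\ge\alpha(R)$ such that every $R$-cluster $W$ admits a flow $\varphi\in[-1,1]^{\mathcal E}$ with $[\operatorname{div}\varphi]_i\ge\eta_i$ for all $i\in W$. $\square$

*Proof.* The dual of the linear program (4) yields $\kappa\ge0$ and $\eta$ with $\kappa(\mathcal E)=1$, $\eta(\mathcal S)=\alpha(R)$, and

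$$\eta(U)\le\kappa(\partial U)\quad\text{for all $R$-clusters }U.\tag{6}$$

In particular, $\eta_i\le\kappa_i$. Raising an entry $\eta_i<-\kappa_i$ to $-\kappa_i$ preserves (6), since $\kappa(\partial(U\setminus\{i\}))-\kappa_i\le\kappa(\partial U)$.

Suppose that $W$ admits no such flow. By separation, there is $y\ge0$ supported in $W$ with

$$y^\top\eta>\max_{\|\varphi\|\le1}y^\top\operatorname{div}\varphi=\sum_{e=(i,j)}\kappa_e|y_i-y_j|.$$

Integrating (6) over the sets $\{i\mid y_i>s\}$, $s>0$, gives the opposite inequality. $\blacksquare$

## IV. A Scheme for Cold Starts

We first blend the solutions of small OCPs into an approximate trajectory of the network. We then use such trajectories to bridge the time during which information spreads.

### A. Blending Cluster Solutions

A sequence $(\hat x(k),\hat u(k))_{k\in\mathbb N_0}$ is called a *$(\lambda,\gamma)$-plan* if it lies in $(\lambda+\gamma)(\mathbb X\times\mathbb U)$ and

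$$\|\hat x(k+1)-\hat x(k)-\delta F(\hat x(k),\hat u(k))\|\le\delta\gamma\quad\forall k\in\mathbb N_0.$$

**Lemma 2 (Tracking, cf. [11]).** Given a $(\lambda,\gamma)$-plan and $\|x(0)-\hat x(0)\|\le\gamma$, the feedback $u=\hat u+K(x-\hat x)$ keeps $(x,u)$ in $(\lambda+C\gamma)(\mathbb X\times\mathbb U)$. Moreover, $\psi(\hat x(k))\le\lambda+C\gamma$ for all $k$. $\square$

*Proof.* The error $x-\hat x$ evolves with the matrix $I+\delta(A+BK)$ and a disturbance of norm at most $\delta\gamma$. By Assumption 1, it is bounded by $(L+L^2)\gamma$. The first claim follows from $\mathcal B(0,1/L)\subseteq\mathbb X\times\mathbb U$. For the second, apply the first claim to the tail of the plan, starting at $\hat x(k)$. $\blacksquare$

Fix a horizon $N$ with $T\doteq N\delta\ge1$. For a state $y$ and a cluster $U$, consider the convex OCP

$$\begin{aligned}
&\min_{\lambda\ge0,\,\bar x,\,\bar u}\ \lambda\quad\text{subject to, for all }i\in U,\ j\in\mathcal N_i,\ k\in\mathbb I_{[0,N]},\\
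&\bar x_i(0)=y_i,\quad(\bar x,\bar u)\text{ satisfies (1) for subsystem }i\text{ if }k<N,\\
&\bar u_i(k)\in\lambda\mathbb U_i,\quad(\bar x_i(k),\bar x_j(k))\in\lambda\big(\mathbb X_{ij}\cap(\mathbb X_i\times\mathbb X_j)\big).
\end{aligned}\tag{7}$$

The trajectories of neighbors outside $U$ are free copies. Hence, (7) depends on $y$ only through $(y_i)_{i\in U}$. Restricting a centralized trajectory shows that its value is at most $\psi(y)$.

Select a minimizer $(\bar x^U,\bar u^U)$ by a fixed rule. With optimal weights from (4), define the *blended plan for $y$ at scale $r$* by

$$(\hat x_i(k),\hat u_i(k))\doteq\Big(1-\frac kN\Big)\sum_{U\ni i}\omega_U\big(\bar x_i^U(k),\bar u_i^U(k)\big)$$

for $k\le N$, and by zero afterwards.

**Lemma 3 (Blended plans).** The blended plan is a $(\psi(y),\gamma)$-plan with $\gamma=L^2(\alpha(r)+1/T)\psi(y)$. It satisfies $\hat x(0)=y$, $\hat u(k)\in\psi(y)\mathbb U$, and $\|\hat x(k)\|\le L\psi(y)$. Its $i$th component depends only on the $y_j$ with $d(i,j)\le r$. $\square$

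*Proof.* Locality and $\hat x(0)=y$ follow from (4) and (7). Convexity gives $\hat u_i\in\psi(y)\mathbb U_i$ and $\hat x_i\in\psi(y)\mathbb X_i$. For $j\in\mathcal N_i$, define

$$\hat x_{j|i}(k)\doteq(1-k/N)\sum_{U\ni i}\omega_U\bar x^U_j(k).$$

Only clusters containing exactly one of $i$ and $j$ contribute to $\hat x_{j|i}-\hat x_j$. Thus,

$$\|\hat x_{j|i}(k)-\hat x_j(k)\|\le L\alpha(r)\psi(y).\tag{8}$$

Since $(\hat x_i,\hat x_{j|i})\in\psi(y)\mathbb X_{ij}$, we obtain $(\hat x_i,\hat x_j)\in(\psi(y)+\gamma)\mathbb X_{ij}$.

For $k<N$, evaluate the right-hand side of (1) at $\hat x_i(k)$, $\hat x_{j|i}(k)$, and $\hat u_i(k)$. The result is $\hat x_i(k+1)+N^{-1}\sum_{U\ni i}\omega_U\bar x_i^U(k+1)$. By (8), the defect in the dynamics is at most $(\delta L^2\alpha(r)+L/N)\psi(y)\le\delta\gamma$. $\blacksquare$

### B. Acting While Information Spreads

Let $m\in\mathbb N_0$ be the length of the start-up phase and define $r_t\doteq(t+1)l/2$.

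> **Algorithm 1: Cold start**
>
> 1. Use the communication rounds to forward the initial states $x_j(0)$.
> 2. At each time $t<m$, form the blended plan $(\hat x^t,\hat u^t)$ for $x(0)$ at scale $r_t$. With $n_t\doteq m+\lfloor\sqrt{\alpha(r_t)}/\delta\rfloor$, apply $u(t)=n_t^{-1}\sum_{k<n_t}\hat u^t(k)$.
> 3. At time $m$, form the blended plan $(\hat x,\hat u)$ for $\tilde x(m)$ at scale $r_m$, where $\tilde x(t)\doteq x(0)+\delta\sum_{k<t}F(x(0),u(k))$.
> 4. At each time $t\ge m$, apply $u(t)=\hat u(t-m)+K(x(t)-\hat x(t-m))$.

Each subsystem computes only its own components and replaces an inadmissible input by zero. Step 2 uses initial states within distance $r_t$. For $m\ge1$, Step 3 uses initial states within distance $r_m+\max\{1,r_{m-1}\}\le(m+1)l$, and for $m=0$ within distance $r_0$. Algorithm 1 is therefore an $l$-round scheme.

**Theorem 1 (Upper bound).** For every graph and every $m\in\mathbb N_0$,

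$$\varepsilon^\star\le CE_m,\qquad E_m\doteq(m\delta)^2+\delta\sum_{t<m}\sqrt{\alpha(r_t)}+\alpha(r_m).\tag{9}$$

More precisely, let Assumption 1 hold, let $E\doteq E_m+1/T\le1$, and let $(1+CE)\psi(x(0))\le1$. Then, Algorithm 1 satisfies all constraints and

$$\|x(t)\|\le C(1-\delta/L)^{\max\{0,\,t-m-N\}}\|x(0)\|.\qquad\square$$

*Proof.* In (a), we show that one long Euler step with a start-up input is nearly safe. In (b), we express the start-up trajectory approximately as a convex combination of such steps. Step (c) treats the tracking phase. Write $\psi_0\doteq\psi(x(0))$ and note that $m\delta\le1$.

(a) Let $t<m$ and $\tau_t\doteq n_t\delta$. Then,

$$\sqrt{\alpha(r_t)}\le\tau_t\le m\delta+\sqrt{\alpha(r_t)}\le3.$$

Define $y_t\doteq x(0)+\tau_tF(x(0),u(t))$. By linearity, $y_t=x(0)+\delta\sum_{k<n_t}F(x(0),\hat u^t(k))$. Lemma 3 gives $\|\hat x^t(k)-x(0)\|\le Ck\delta\psi_0$. Summing the approximate dynamics of the plan thus yields

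$$\|y_t-\hat x^t(n_t)\|\le C\big(\tau_t^2+\tau_t(\alpha(r_t)+1/T)\big)\psi_0.$$

Lemmas 2 and 3 give $\psi(\hat x^t(n_t))\le(1+C(\alpha(r_t)+1/T))\psi_0$. With (2), we conclude that

$$\psi(y_t)\le\big(1+C(\tau_t^2+1/T)\big)\psi_0.\tag{10}$$

(b) For $t\le m$, we have

$$\tilde x(t)=x(0)+\sum_{k<t}\frac{y_k-x(0)}{n_k}.$$

This is a convex combination of $x(0)$ and the $y_k$, because $n_k\ge m$. Since $\tau_k^2/n_k=\delta\tau_k$, convexity of $\psi$ and (10) imply

$$\psi(\tilde x(t))\le\Big(1+C\delta\sum_{k<m}\tau_k+\frac CT\Big)\psi_0\le(1+CE)\psi_0.$$

The start-up inputs lie in $\psi_0\mathbb U$. By Gronwall's inequality, $\|x(t)-x(0)\|\le Ct\delta\psi_0$ for $t\le m$. Consequently,

$$\|x(t)-\tilde x(t)\|\le\delta L\sum_{k<t}\|x(k)-x(0)\|\le C(m\delta)^2\psi_0.\tag{11}$$

Hence, $\psi(x(t))\le(1+CE)\psi_0$, and so $x(t)\in(1+CE)\psi_0\mathbb X$ for $t\le m$.

(c) By (b) and Lemma 3, Step 3 produces a $(\psi_0,CE\psi_0)$-plan. Lemma 2 and (11) give $(x(t),u(t))\in(1+CE)\psi_0(\mathbb X\times\mathbb U)$ for all $t\ge m$. Thus, all constraints hold and $\|x(t)\|\le C\|x(0)\|$. From time $m+N$ on, $u=Kx$, which gives the decay estimate.

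Letting $N\to\infty$ proves (9) if $E_m<1$. Otherwise, (9) is trivial. $\blacksquare$

**Remark 2 (Role of the averaging window).** Idling during start-up would replace the first two terms of $E_m$ by $m\delta$. Averaging the plan over a window of length $\tau$ instead costs about $(\alpha+\tau^2)/\tau$ per unit of time, which is smallest at $\tau=\sqrt\alpha$. This lowers the budget from $\varepsilon^{-2}$ to $\varepsilon^{-3/2}$ rounds per second. $\square$

## V. Lower Bounds

### A. A Network with Deadlines

We construct a network whose subsystems balance unstable loads by flows and must commit to these flows early. Define the discounted mean

$$\langle h\rangle\doteq\sum_{t\ge0}\pi_th(t),\qquad\pi_t\doteq\delta(1+\delta)^{-t-1}.$$

The weights sum to one, and $\langle(t+1)\delta\rangle=1+\delta$. For bounded $h$, the solution of $s^+=s+\delta(s-h)$ is $s(t)=(1+\delta)^t(s(0)-\sum_{k<t}\pi_kh(k))$. Therefore,

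$$s\text{ is bounded}\iff s(0)=\langle h\rangle,\quad\text{and then}\quad s(t)=\sum_{k\ge0}\pi_kh(t+k).\tag{12}$$

Choose an orientation, capacities $\kappa$, and $n\in\mathbb N$ with $\sigma\doteq n\delta\le2$. Let $\theta\doteq\sum_{t<n}\pi_t$, so that $\sigma/(1+\sigma)\le\theta\le\min\{1,\sigma\}$. Define $[M\varphi]_i\doteq[\operatorname{div}\varphi]_i/\kappa_i$ with $0/0\doteq0$, and note that $\|M\|\le1$.

Subsystem $i$ has the states $\xi_i,\zeta_i,\zeta_i'$ and the inputs $w_i,p_i$. For each outgoing edge $e=(i,j)$, it also owns the states $q_e,\chi_e$ and the inputs $\varphi_e,v_e$. The dynamics are

$$\begin{aligned}
\xi_i^+&=\xi_i+\delta(\xi_i-w_i-2[Mq]_i),& q_e^+&=q_e+\delta(\varphi_e-q_e),\\
\zeta_i^+&=\zeta_i+\delta(\zeta_i-p_i),&\chi_e^+&=\chi_e+\delta(\chi_e-v_e+\theta\varphi_e),\\
\zeta_i'^+&=\zeta_i'+\delta(\zeta_i'-\zeta_i).
\end{aligned}\tag{13}$$

The constraints are $\|x\|\le3$, $|w_i|,|p_i|,|\varphi_e|\le1$, and

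$$|v_e|\le b_i\doteq(1+p_i)/2\quad\text{for }e=(i,j).$$

The state $\chi_e$ ties the mean flow to $v_e$, and $v_e$ can act only while $b_i>0$. The pair $(\zeta_i,\zeta_i')$ serves as a timer which closes this window after about $n$ samples.

Let $\bar b(t)\doteq1$ for $t<n$ and $\bar b(t)\doteq0$ otherwise, and put $\bar p\doteq2\bar b-1$. For $\xi\in\mathbb R^S$, denote by $x[\xi]$ the state with loads $\xi$, with $q=\chi=0$, and with

$$\zeta_i=\langle\bar p\rangle,\qquad\zeta_i'=\langle(t+1)\delta\,\bar p\rangle/(1+\delta).$$

**Lemma 4 (Early commitment).** Network (13) satisfies Assumption 1, and $x[w+M\varphi]\in\mathbb X_\infty$ whenever $\|w\|,\|\varphi\|\le1$. Let $\varepsilon\in[0,1]$. Every bounded trajectory with admissible inputs which starts at $(1-\varepsilon)x[\xi]$ satisfies

$$(1-\varepsilon)\xi_i\le1+[M\langle\varphi\rangle]_i,\qquad\langle v_e\rangle=\theta\langle\varphi_e\rangle,\tag{14}$$

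$$\langle b_i\rangle\le\theta+\varepsilon/2,\qquad\sum_{t\ge0}\pi_t\,\delta\,|n-1-t|\,|b_i(t)-\bar b(t)|\le2\varepsilon.\qquad\square\tag{15}$$

*Proof.* We verify (a) Assumption 1, (b) feasibility, and (c) the estimates.

(a) We have $\|A\|\le3$ and $\|B\|\le2$, and the input sets contain $\mathcal B(0,1/3)$. Choose $w_i=2\xi_i$, $\varphi_e=0$, $v_e=2\chi_e$, and $p_i=4\zeta_i-4\zeta_i'$. Then, $\|K\|=8$ and $A+BK=-I+Z$ with $Z^2=0$ and $\|Z\|\le6$. For $t\ge1$,

$$\|(I+\delta(A+BK))^t\|\le(1-\delta)^t+6t\delta(1-\delta)^{t-1}\le25(1-\delta/2)^t.$$

The last step uses $1-\delta\le(1-\delta/2)^2$ and $t\delta(1-\delta/2)^{t-1}\le2$.

(b) If $q(0)=0$, taking the discounted mean of the $q$-dynamics gives $2\langle q\rangle=\langle\varphi\rangle$. Applying (12) twice shows that $(\zeta_i,\zeta_i')$ is bounded if and only if

$$\zeta_i(0)=\langle p_i\rangle,\qquad\zeta_i'(0)=\langle(t+1)\delta\,p_i\rangle/(1+\delta).\tag{16}$$

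From $x[w+M\varphi]$, apply the constant inputs $w$ and $\varphi$ together with $p_i=\bar p$ and $v_e=\bar b\varphi_e$. By (12), all states remain in $[-3,3]$.

(c) Statement (14) follows from (12), $2\langle q\rangle=\langle\varphi\rangle$, and $\langle w_i\rangle\le1$. By (16), $\langle g\,(\bar p-p_i)\rangle=\varepsilon\langle g\bar p\rangle$ for every affine function $g$ of $t$. The choice $g=1$ gives the first part of (15).

For $g(t)=(n-1-t)\delta$, we have $g\bar p=|g|$ and $g\,(\bar p-p_i)=2|g||b_i-\bar b|$. The second part follows from $\langle|g|\rangle\le\sigma+1+\delta\le4$. $\blacksquare$

### B. Indistinguishable Initial States

**Theorem 2 (Lower bounds).** Let $m\in\mathbb N$ and $\tau\doteq m\delta\le1$.

(i) If $4ml\le D$, then

$$\varepsilon^\star\ge\frac1{72}\min\Big\{\frac1{ml},\ \delta\sqrt{\frac ml}\Big\}.$$

(ii) For every $r\ge0$,

$$\varepsilon^\star\ge\frac{\alpha(r+4ml)}{4\,(1+\alpha(r)/\tau^2)}.$$

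In each case, there is a network on which, for every smaller $\varepsilon$, every $l$-round scheme has an unbounded trajectory starting in $(1-\varepsilon)\mathbb X_\infty$. $\square$

*Proof.* In both parts, we specify a network (13) and suppose that a scheme keeps all trajectories from $(1-\varepsilon)\mathbb X_\infty$ bounded.

(i) Take a shortest path with $k\doteq4ml$ edges $e_1,\dots,e_k$, oriented forward. Give these edges capacity one and all other edges capacity zero. Choose $n\doteq2\max\{m,\lfloor1/(\delta\sqrt k)\rfloor\}$, so that

$$1/\sqrt k\le\sigma\le2\max\{\tau,1/\sqrt k\}\le2.$$

Consider the two initial states $x^\pm\doteq(1-\varepsilon)x[\mathbf 1\pm M\mathbf 1]$. They lie in $(1-\varepsilon)\mathbb X_\infty$ and differ only at the two ends of the path.

At the inner nodes, (14) gives $\langle\varphi_{e_{j+1}}\rangle\ge\langle\varphi_{e_j}\rangle-2\varepsilon$. At the ends, it gives $\langle\varphi_{e_1}\rangle\ge1-2\varepsilon$ for $x^+$ and $\langle\varphi_{e_k}\rangle\le-1+2\varepsilon$ for $x^-$. Along the trajectory from $x^\pm$, every path edge thus satisfies

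$$\pm\langle v_e\rangle\ge\theta(1-2k\varepsilon).\tag{17}$$

Let $i$ be the midpoint of the path and $e$ its outgoing path edge. By (3), the inputs $v_e(0),\dots,v_e(m-1)$ are the same for both initial states. Select the sign for which $\pm\sum_{t<m}\pi_tv_e(t)\le0$. On that trajectory, (17) implies $\sum_{t\ge m}\pi_tb_i(t)\ge\theta(1-2k\varepsilon)$. The two parts of (15) and $n-m\ge n/2$ now give

$$\sum_{t<m}\pi_tb_i(t)\le2k\sigma\varepsilon+\frac\varepsilon2,\qquad\sum_{t<m}\pi_t(1-b_i(t))\le\frac{4\varepsilon}\sigma.$$

Adding these inequalities and using $\sum_{t<m}\pi_t\ge\tau/2$ yields

$$\tau/2\le9\varepsilon\max\{k\tau,\sqrt k\}.\tag{18}$$

Inserting $k=4ml$ proves (i).

(ii) Take $\kappa$ and $\eta$ from Lemma 1 with $R\doteq r+4ml$, and let $n\doteq m$. Define $\xi_i^\circ\doteq1+\eta_i/\kappa_i$. Run the scheme from $(1-\varepsilon)x[\xi^\circ]$, which need not lie in $\mathbb X_\infty$, and record

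$$\varphi^\circ_e\doteq\theta^{-1}\sum_{t\le2m-2}\pi_tv_e(t).$$

Let $U$ be an $r$-cluster. The set $W$ of nodes within distance $2ml$ of $U$ is an $R$-cluster. Let $\varphi^W$ be its flow from Lemma 1. Set $w_i\doteq\xi_i^\circ-[M\varphi^W]_i\in[-1,1]$ on $W$ and $w_i\doteq0$ elsewhere. Then, $x[w+M\varphi^W]$ lies in $\mathbb X_\infty$ and agrees with $x[\xi^\circ]$ on $W$.

The trajectory from $(1-\varepsilon)x[w+M\varphi^W]$ is bounded. By (3), it has the recorded inputs $v_e(t)$ for all $t\le2m-2$ and all edges incident to $U$. For these edges, (14), (15), and $\theta\ge\tau/2$ give

$$|\langle\varphi_e\rangle-\varphi_e^\circ|\le\theta^{-1}\sum_{t\ge2m-1}\pi_t|v_e(t)|\le4\varepsilon/\tau^2.\tag{19}$$

Moreover, (14) gives $\eta_i\le2\varepsilon\kappa_i+[\operatorname{div}\langle\varphi\rangle]_i$ on $U$. When we sum over $U$, the inner edges cancel. Hence,

$$\eta(U)\le\sum_{i\in U}\big(2\varepsilon\kappa_i+[\operatorname{div}\varphi^\circ]_i\big)+\frac{4\varepsilon}{\tau^2}\kappa(\partial U).$$

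The flow $\varphi^\circ$ does not depend on $U$, and its divergence sums to zero over $\mathcal S$. Multiplying by optimal weights $\omega_U$ from (4) and summing over $U$ yields $\alpha(R)\le4\varepsilon+4\varepsilon\alpha(r)/\tau^2$. $\blacksquare$

## VI. Communication Requirements

Theorems 1 and 2 combine into the main result.

**Theorem 3 (Cold-start law).** If $\mathcal G$ satisfies (5), then

$$\varepsilon^\star\le C\min\Big\{\frac\Lambda l,\ \Big(\frac{\Lambda\delta}l\Big)^{2/3},\ \frac{\sqrt{\Lambda D}\,\delta}l\Big\}.\tag{20}$$

For every graph and every $l\le D/4$,

$$\varepsilon^\star\ge c\min\Big\{\frac1l,\ \Big(\frac\delta l\Big)^{2/3},\ \frac{\sqrt D\,\delta}l\Big\}.\qquad\square\tag{21}$$

*Proof.* Under (5),

$$E_m\le(m\delta)^2+2\delta\sqrt{2\Lambda m/l}+\alpha(r_m),\qquad\alpha(r_m)\le\frac{2\Lambda}{(m+1)l}.$$

Put $\mu\doteq(\Lambda\delta/l)^{1/3}$ and $\nu\doteq\sqrt{\Lambda D}\,\delta/l$. The choice $m=0$ gives $E_m\le2\Lambda/l$, and $m=\lfloor\mu/\delta\rfloor$ gives $E_m\le6\mu^2$. If $\nu\le\mu^2$, take $m=\lfloor2D/l\rfloor$. Then, $\alpha(r_m)=0$ and $E_m\le4\nu^4/\mu^6+4\nu\le8\nu$. This proves (20).

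For (21), let $m_0\doteq(\delta^2l)^{-1/3}$. If $m_0\le1$, Theorem 2(i) with $m=1$ gives $\varepsilon^\star\ge1/(72l)$. Otherwise, take $m=\lfloor\min\{m_0,D/(4l)\}\rfloor\ge1$. Then, $m\delta\le1$, and the minimum in Theorem 2(i) equals

$$\delta\sqrt{m/l}\ge\tfrac1{\sqrt8}\min\{(\delta/l)^{2/3},\sqrt D\,\delta/l\}.\qquad\blacksquare$$

The bounds match for chains, trees, planar graphs, and grids of fixed dimension. Since (9) also gives $\varepsilon^\star=0$ for $l\ge2D$, the smallest budget with loss at most $\varepsilon$ on these graphs is, up to constant factors,

$$l\asymp\max\Big\{1,\ \min\Big\{D,\ \frac1\varepsilon,\ \frac\delta{\varepsilon^{3/2}},\ \frac{\delta\sqrt D}\varepsilon\Big\}\Big\}.$$

For $D\ge1/\varepsilon$, faster sampling reduces the order of the budget per sample only once $\delta<\sqrt\varepsilon$. From there down to one round per sample, the requirement is $\Theta(\varepsilon^{-3/2})$ rounds per second.

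### A. General Graphs

**Corollary 1 (Dependence on the network size).**

(i) Every graph satisfies $\alpha(4l/\delta)/36\le\varepsilon^\star\le C\alpha(l/2)$. For fixed $\delta$, a family of graphs thus admits a common budget for each $\varepsilon>0$ if and only if its profiles tend to zero uniformly.

(ii) On every graph, $l\ge C\min\{\varepsilon^{-1},\delta\varepsilon^{-3/2}\}\log S$ ensures $\varepsilon^\star\le\varepsilon$. For every integer $k\ge4$, there are arbitrarily large graphs of maximum degree three on which $\varepsilon^\star<1/(18k)$ requires $l\ge c\min\{k,\delta k^{3/2}\}\log(S/k)$. $\square$

*Proof.* For (i), use Theorem 1 with $m=0$ and Theorem 2(ii) with $r=0$ and $m=\lfloor1/\delta\rfloor$, so that $\tau\ge1/2$. The first claim of (ii) is (20) with $\Lambda=O(\log S)$.

For the second claim, take a connected cubic graph with $n_0$ nodes and girth $g\ge c\log n_0$. Such graphs exist for infinitely many $n_0$ [16]. Replace each edge by a path of $k$ edges. Cutting each of these paths at a random edge shows that $\alpha(2k)\le2/k$.

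If $2R+1<kg$, every $R$-cluster $U$ induces a forest. Then, $|\partial U|\ge\sum_{i\in U}(\deg i-2)$. Summing with the weights from (4) gives $\alpha(R)\ge n_0/|\mathcal E|=2/(3k)$.

Apply Theorem 2(ii) with $r=2k$ and $m=\lceil1/(\delta\sqrt k)\rceil\le1/\delta$. It gives $\varepsilon^\star\ge1/(18k)$ unless $8ml\ge k(g-5)$, which proves the claim. $\blacksquare$

For bounded degrees, the condition in (i) is the uniform version of Yu's Property A from coarse geometry, cf. [10].

### B. Schemes with Local Model Knowledge

The weights of Algorithm 1 are designed offline for the whole graph. In contrast, call a scheme *model-local* if a single rule, used on all networks, determines $u_i(t)$ from the labels, models, and initial states within distance $(t+1)l$. Cold-started dSQP is model-local if its costs are designed from local models and its common parameters are fixed in advance. The next result adapts an argument from [9].

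**Proposition 1 (Trees).** For every $\delta$, $l$, and model-local scheme, there is a network on a tree with maximum degree three and $S\le12\cdot4^{l/\delta}$ which satisfies Assumption 1 and has an unbounded closed-loop trajectory starting in $\frac{59}{60}\mathbb X_\infty$. $\square$

*Proof.* Let $\varepsilon=1/60$, $n=m=\lfloor1/\delta\rfloor$, and $s=2ml$. Build (13) with $\kappa_e=1$ on a finite cubic graph of girth greater than $2s+5$. Record $\varphi^\circ$ as in Theorem 2(ii), with $\xi_j^\circ=4/3$ for all $j$. Some node $i$ has $[M\varphi^\circ]_i\le0$.

Now build (13) on the ball of radius $s+2$ around $i$, with the same labels and orientation. This ball is a tree. The unit flow directed away from $i$ has $[M\varphi]_j\in\{1/3,1\}$ within distance $s$ of $i$. By Lemma 4, some state in $\mathbb X_\infty$ agrees there with $x[\xi^\circ]$.

Start from $1-\varepsilon$ times this state. By model locality, the early inputs on the edges incident to $i$ are the recorded ones. If the trajectory were bounded, (14) and (19) would give $\frac43(1-\varepsilon)\le1+16\varepsilon$, which is false. $\blacksquare$

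Model-local schemes thus need $\Omega(\log S)$ rounds per second on trees for the loss $1/60$. By Theorem 3, a constant rate suffices with offline design.

### C. Nonlinear Networks

For nonlinear $F$, the stabilizable set need not be convex, and we measure the margin by distance. A state $x$ is *$\varepsilon$-recoverable* if a centralized controller can steer every state in $\mathcal B(x,\varepsilon)$ asymptotically to the origin within the constraints. For linear networks, this margin and that of Definition 2 agree up to constant factors by (2).

**Theorem 4 (Nonlinear networks).**

(i) If $\|F(x,0)\|\le L$ on $\mathbb X$, some $l$-round scheme steers every $(LD\delta/l)$-recoverable state to the origin within the constraints.

(ii) Let $l<D$ and $\varepsilon=10^{-3}\min\{1,D\delta/l\}$. There is a network on $\mathcal G$ with bilinear coupling and box constraints, whose data do not depend on $\delta$ or $l$, such that every $l$-round scheme has an unbounded trajectory from an $\varepsilon$-recoverable state. $\square$

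*Proof.* (i) Apply $u=0$ until time $m=\lceil D/l\rceil-1$. The state stays in $\mathcal B(x(0),LD\delta/l)\subseteq\mathbb X$. At time $m$, every subsystem knows $x(0)$, and hence $x(m)$, and can apply its part of a common centralized solution.

(ii) Number the nodes of a shortest path by $0,\dots,D$. For all $i\in\mathcal S$, let

$$q_i^+=q_i+\delta(\varphi_i-q_i),\qquad\xi_i^+=\xi_i+\delta(\xi_i-w_i-h_i),$$

with $|\varphi_i|,|w_i|\le1$ and $\|x\|\le3$. Set $h_0=q_0$ and $h_i=q_{i-1}q_i$ for $1\le i\le D$, and $h_i=0$ off the path. With $\bar q(t)\doteq1-(1-\delta)^t$, define $x^\pm$ by

$$\xi_0=\pm(1+\langle\bar q\rangle-4\varepsilon),\qquad\xi_i=1+\langle\bar q^2\rangle-4\varepsilon\quad(1\le i\le D),$$

with all other entries zero. We show (a) that both states are recoverable, (b) that the sign must reach node $D$, and (c) that it cannot arrive in time.

(a) From any state in $\mathcal B(x^\pm,\varepsilon)$, the inputs $\varphi_i=\pm1$ give $|q_i|\le1$ and $|q_i\mp\bar q|\le\varepsilon$. Thus, $|\xi_i(0)-\langle h_i\rangle|\le1-\varepsilon$. Switch all inputs off at a sufficiently late time. An admissible constant $w_i$ before that time still achieves $\xi_i(0)=\langle w_i+h_i\rangle$. By (12), the state is feasible and converges to zero.

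(b) Suppose that the closed-loop trajectories from both $x^+$ and $x^-$ are bounded. Define

$$g_0\doteq\bar q\mp q_0,\qquad g_i\doteq\bar q-|q_{i-1}+q_i|/2\quad(1\le i\le D).$$

These sequences are nonnegative and satisfy $g_i(t+1)\ge(1-\delta)g_i(t)$. We have $g_0\ge\bar qg_0$ and $\bar q^2-q_{i-1}q_i\ge\bar qg_i$. With $n\doteq\lfloor1/\delta\rfloor$, (12) therefore gives

$$4\varepsilon\ge\langle\bar qg_i\rangle\ge\tfrac12(1+\delta)^{-n}\bar q(n)g_i(n)\ge g_i(n)/18,$$

since $(1+\delta)^{-n}$ and $\bar q(n)$ both exceed $1/3$.

Thus, $q_{i-1}(n)$ and $q_i(n)$ lie within $144\varepsilon<1/3$ of the same one of the numbers $\bar q(n)$ and $-\bar q(n)$. The bound on $g_0(n)$ fixes the sign at node $0$, and induction gives $|q_D(n)\mp\bar q(n)|\le144\varepsilon$. The two values of $q_D(n)$ hence differ by at least $2\bar q(n)-288\varepsilon$.

(c) We have $q_D(n)=\sum_{t<n}\delta(1-\delta)^{n-1-t}\varphi_D(t)$. The weights sum to $\bar q(n)$ and each exceeds $\delta/3$. Property (3) does not rely on linearity, so the first $m\doteq\min\{n,\lceil D/l\rceil-1\}$ inputs of node $D$ agree on both trajectories. The two values thus differ by at most $2\bar q(n)-2m\delta/3$.

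Together with (b), this gives $\varepsilon\ge m\delta/432\ge\min\{1,D\delta/l\}/864$, a contradiction. $\blacksquare$

**Remark 3 (Initialization in [1]).** By Theorem 4, a general guarantee for nonlinear DMPC at a small fixed margin requires either a globally informed initialization, as assumed in [1], or a communication rate proportional to the diameter. This holds for every optimizer. $\square$

**Remark 4 (Scope).** The lower bounds are worst-case statements. In particular, the parameters $\theta$ and $\kappa$ in (13) are chosen as functions of $\delta$ and $l$, and individual networks may need far fewer rounds. Algorithm 1 assumes a common start time, does not limit message sizes, and does not optimize a stage cost. We do not claim that dSQP attains (20) on chains or grids. For graphs with large $\Lambda$, Theorems 1 and 2 need not match on each individual graph. $\square$

## VII. Conclusion

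This article has quantified the cost of starting a distributed controller without a centralized initialization. For constrained linear networks on chains, grids, and planar graphs, the worst-case loss in the region of attraction is determined up to constant factors in terms of the sampling interval, the number of rounds, and the diameter. With fast sampling, large networks need $\Theta(\varepsilon^{-3/2})$ rounds per second. General graphs add a logarithmic factor, whereas nonlinear networks may need rates proportional to their diameter. Whether a model-local method such as dSQP can reach the optimal rate on chains and grids remains open.
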